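# Choosing the Question: Truthful budget-balanced selection from menus of unbounded length

Claude

*Autonomous unpublished manuscript*

Ben-Sasson and Saig studied rules that truthfully score a guru against her follower on a given question, and left aside how the question is chosen. We study this choice for any number $n\ge2$ of risk-neutral parties. The parties select from a menu of projects, each with benefit 1 and private costs in $(0,1)$. A mechanism must be truthful in expectation, budget balanced and voluntary. It may be randomized, discontinuous, and different for every menu length. There are three results.

First, we identify the worst-case optimal mechanisms when the length of the menu is unbounded. A *ratio mechanism* draws random weights, selects the project with the best ratio of surplus to weighted cost, and offers random shares of its benefit. For every mechanism there is a single ratio mechanism that does at least as well in the worst case over menus containing any given set of profitable projects. For example, if the best project has surplus $s$, the optimal guarantee on total utility is exactly $s^n$.

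Second, we characterize the mechanisms whose utilities are unaffected by reordering the menu, by unprofitable projects, and by lotteries over available projects. Up to scaling, their utilities are exactly those of ratio mechanisms. Without budget balance, bounded utilities of this kind still have a weighted-welfare representation in the spirit of Roberts' theorem.

Third, we return to the guru. A bounded proper scoring rule for a bit can be matched, at no greater stakes, by a truthful rule that chooses among arbitrarily many questions if and only if its slope is *operator monotone* in the sense of Loewner.

## 1. Introduction

Before a prophet can be tested, somebody has to choose the test. Gideon chose his own sign, a wet fleece on dry ground *[Judges 6:37]*. On Mount Carmel it was the prophet who set the terms *[1 Kings 18:23–24]*. A neutral judge might first ask both sides what they believe, and then test them where they disagree most. Once the test depends on the answers, however, each side has a new reason to lie.

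The same difficulty arises in the Collaborative Discovery model of Ben-Sasson and Saig [BS17]. In each round a guru and her follower forecast one attribute, and a zero-sum *retentive scoring rule* keeps both of them honest. The selection of the attribute is left there to future work. Good selection matters, because a follower has little attention to spare and may agree with the guru on almost everything.

A zero-sum score is a trade: one side sells the other a ticket that pays if the attribute is present. Choosing the question is therefore a case of a basic problem in mechanism design. Several parties must choose among many alternatives, with truthful reporting a dominant strategy and with no money entering or leaving. For one buyer, one seller and one good, the solutions are essentially the random posted prices [HR87]. Much less is known about randomized mechanisms with many alternatives [NS19]. In the model below we solve the worst-case version of this problem, for any number of parties and menus of unbounded length.

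**Roadmap** Section 1.1 defines the model, and Section 1.2 introduces ratio mechanisms and states the main theorem. Section 1.3 gives an axiomatic counterpart, and Section 1.4 returns to scoring rules. Sections 1.5 and 1.6 discuss earlier work and open questions.

### 1.1. The selection model

Fix $n\ge2$ risk-neutral parties. A *project* yields one unit of money and costs party $i$ a privately known amount $x_i\in(0,1)$. We identify the project with its cost vector $x$, and call
$$s(x)=1-\sum_i x_i$$
its *surplus*. A *menu* is a finite, possibly empty, list $X=(x^1,\dots,x^k)$ of projects. Each party reports her cost for every project on the menu.

**Definition 1.1** (Mechanism)**.** *A mechanism assigns to every menu $X$ a vector of* stakes *$b(X)\in\mathbb R^k$ with $\sum_j|b_j(X)|\le1$, and payments $t_1(X),\dots,t_n(X)$ to the parties. The utility of party $i$ is*
$$U_i(X)=t_i(X)-\sum_j b_j(X)\,x^j_i .$$

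Usually $b_j$ is the probability that project $j$ is carried out, and $t_i$ is an expected payment. We permit negative stakes in order to cover bets. This only strengthens the upper bounds, since the optimal mechanisms will have nonnegative stakes.

**Definition 1.2** (Robust Mechanism)**.** *A mechanism is* robust *if it has the following three properties.*

1. Truthful: *whenever $X$ and $X'$ differ only in the costs of party $i$,*
$$U_i(X')\ge U_i(X)+\sum_j b_j(X)\,(x^j_i-x'^j_i). \tag{1.1}$$
2. Balanced: *$\sum_i t_i(X)=\sum_j b_j(X)$. Equivalently,*
$$\sum_i U_i(X)=\sum_j b_j(X)\,s(x^j). \tag{1.2}$$
3. Voluntary: *$U_i(X)\ge0$ for all $i$ and $X$.*

We assume no continuity, measurability or symmetry, and no relation between menus of different lengths.

For $n=2$ this is bilateral trade in one of $k$ goods. A good with buyer value $p\in(0,1)$ and seller cost $q\in(0,1)$ is the project $(1-p,q)$, whose surplus is $p-q$.

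### 1.2. Ratio mechanisms

Let $D=\{z\in(0,1)^n:\sum_i z_i=1\}$. For a single project $x$, one robust mechanism is to draw *shares* $z\in D$ from a fixed distribution $\pi$, and to proceed at these shares if $z\ge x$ coordinatewise. Party $i$ then obtains
$$A^\pi_i(x)=\mathbb E_{z\sim\pi}\big[(z_i-x_i)\,\mathbf 1\{z\ge x\}\big].$$

With several projects, the parties will usually disagree about which one to put on the table. For certain special distributions they always agree. Let $\Theta$ be the closed probability simplex in $\mathbb R^n$, regarded as a set of weights, and let $\Theta^\circ$ be its relative interior. For $w\in\Theta^\circ$, let $\pi_w$ be the law of the vector $z\in D$ with $z_i$ proportional to $E_i/w_i$, where the $E_i$ are independent standard exponentials.

**Definition 1.3** (Ratio Mechanism)**.** *For a probability measure $\nu$ on $\Theta^\circ$, the mechanism $M_\nu$ collects the reports and then does the following.*

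1. *Draw $w\sim\nu$.*
2. *Select the first project $x^j$ that maximizes $s(x^j)/(w\cdot x^j)$.*
3. *Draw $z\sim\pi_w$. If $z\ge x^j$, carry out the project and pay $z_i$ to party $i$. Otherwise do nothing.*

To describe its utilities, put
$$R_w(X)=\max\Big\{0,\ \max_j\frac{s(x^j)}{w\cdot x^j}\Big\},\qquad \Phi_w(r)=\prod_{l=1}^n\frac{rw_l}{1+rw_l},\qquad a^w_i(R)=\int_0^R\frac{\Phi_w(r)}{r(1+rw_i)}\,dr .$$

**Lemma 1.1** (Ratio Mechanisms are Robust)**.** *$M_\nu$ is robust, and its utilities are*
$$U^\nu_i(X)=\int a^w_i\big(R_w(X)\big)\,d\nu(w),\qquad \sum_iU^\nu_i(X)=\int\Phi_w\big(R_w(X)\big)\,d\nu(w). \tag{1.3}$$

In particular, $M_\nu$ gives party $i$ at least $U^\nu_i(Z)$ on every menu that contains $Z$. Our main result says that no robust mechanism can promise more. A *padding* of $Z$ is a menu obtained by adding finitely many projects of surplus zero and reordering.

**Theorem 1.1** (Ratio Mechanisms are a Complete Class)**.** *For every robust mechanism there is a probability measure $\nu$ on $\Theta^\circ$ with the following property. For every menu $Z$ of projects with nonnegative surplus and every $\varepsilon>0$, there is a finitely supported random padding $Y$ of $Z$ such that*
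$$\mathbb E\,[U_i(Y)]\le U^\nu_i(Z)+\varepsilon\qquad\text{for all } i. \tag{1.4}$$

The same $\nu$ serves for all $Z$ and all parties. Consequently, for any nonnegative weighting of the parties, the worst weighted utility over menus containing $Z$ is at least as large under $M_\nu$ as under the given mechanism.

A first consequence tells us which single-project mechanisms can be extended to menus without loss. Call a distribution $\pi$ on $D$ *selectable* if some robust mechanism satisfies $U_i(X)\ge A^\pi_i(x^j)$ for all $X$, $i$ and $j$. Each party then does as well as if her favorite project had been offered at shares drawn from $\pi$.

**Theorem 1.2** (Selectable Shares)**.** *A probability measure $\pi$ on $D$ is selectable if and only if its density with respect to the uniform distribution on $D$ exists and has the form*
$$z\mapsto\int\frac{w_1\cdots w_n}{(w\cdot z)^n}\,d\nu(w) \tag{1.5}$$
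*for a probability measure $\nu$ on $\Theta^\circ$. Moreover, if $M_{\nu'}$ has at least the total utility of $M_\nu$ on every one-project menu, then $\nu'=\nu$.*

The last sentence shows that no member of the class in Theorem 1.1 can be discarded. Optimal guarantees can now be found by calculus.

**Corollary 1.1** (Optimal Guarantees)**.** *Consider robust mechanisms on menus of unbounded length.*

1. *Let $\gamma:(0,1)\to\mathbb R$. Some mechanism has total utility at least $\gamma(s)$ whenever the best project has surplus $s>0$ if and only if $\gamma(s)\le s^n$ for all $s$. Hence the minimax loss in total utility, relative to the first best, is $(n-1)\,n^{-n/(n-1)}$.*
2. *In bilateral trade, fix $0<q<p<1$. Over menus containing a good of value $p$ and cost $q$, the largest fraction of $p-q$ that can be guaranteed as total utility is*
$$\frac{\sqrt{p(1-q)}-\sqrt{q(1-p)}}{\sqrt{p(1-q)}+\sqrt{q(1-p)}} .$$

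For example, take $p=0.6$ and $q=0.4$. If the designer knows which good is the profitable one, a posted price captures all of its surplus. If it is hidden among $k$ goods, a lottery over fixed offers guarantees at most a fraction $1/k$. The optimal guarantee valid for all $k$ is exactly $1/5$.

### 1.3. Consistent mechanisms

Theorem 1.1 compares worst cases. Under a natural invariance, the same proof determines the utilities on every menu.

**Definition 1.4** (Consistency)**.** *A mechanism is* consistent *if its utilities do not change when the menu is reordered, when a project of surplus at most zero is appended, or when a convex combination of projects on the menu is appended.*

**Theorem 1.3** (Consistent Mechanisms)**.**

1. *For every truthful and consistent mechanism with uniformly bounded utilities, there is a positive measure $\mu$ on $\Theta^\circ\times(0,\infty)$ such that, for all $i$ and $X$,*
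$$U_i(X)=U_i(\emptyset)+\int\mathbf 1\Big\{\min_j\,\theta\cdot x^j<y\Big\}\,\frac{d\mu(\theta,y)}{\theta_i}. \tag{1.6}$$
2. *A robust mechanism is consistent if and only if $U=c\,U^\nu$ for some $c\in[0,1]$ and some probability measure $\nu$ on $\Theta^\circ$.*

Part 1 does not use budget balance. Weighted VCG with weights $\theta$ and reserve $y_0\le\min_l\theta_l$ is the case in which $\mu$ is length measure on $\{\theta\}\times(0,y_0)$. We do not claim that every $\mu$ comes from a truthful mechanism.

### 1.4. Selective scoring rules

Suppose that a guru and a follower report probabilities $p,q\in(0,1)^k$ for $k$ binary attributes, where $k$ is arbitrary. A *selective rule* uses the reports and its own coins to choose one attribute, observes that attribute, and outputs a score. It has *swing* at most $\Lambda$ if flipping the observed bit never changes the score by more than $\Lambda$.

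Let $\mathcal S(p,q,r)$ be the expected score when the true probabilities are $r\in(0,1)^k$. Adapting [BS17, Definition 1.2], we call the rule *retentive* if
$$\mathcal S(p,p,r)=-1,\qquad \mathcal S(p,r,r)\le\mathcal S(p,q,r)\le\mathcal S(r,q,r). \tag{1.7}$$
The guru's *advantage* is $\mathcal S(p,q,p)+1$, and the follower's is $-1-\mathcal S(p,q,q)$.

For a single attribute, a proper scoring rule $h(t,\omega)$ gives the symmetric retentive rule $h(p,\omega)-h(q,\omega)-1$ of [BS17]. The *slope* $f(t)=h(t,1)-h(t,0)$ is nondecreasing, and the symmetric rule has swing $f(1^-)-f(0^+)$.

A function $f$ on $(0,1)$ is *operator monotone* if $P\preceq Q$ implies $f(P)\preceq f(Q)$ for Hermitian matrices of every size with spectra in $(0,1)$.

**Theorem 1.4** (Choosing the Question)**.** *Let $h$ be a proper scoring rule for a bit, with slope $f$ and $0<\Lambda=f(1^-)-f(0^+)<\infty$. The following are equivalent.*

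1. *There is a retentive selective rule of swing at most $\Lambda$, defined for all $k$, that gives each side at least the advantage it would get from the symmetric rule of $h$ on any attribute $j$ with $p_j>q_j$.*
2. *The slope $f$ is operator monotone.*

Brier's rule passes this test, and the spherical rule fails it. If $h$ treats the two outcomes symmetrically, attributes with $p_j<q_j$ are covered by adding their negations to the list.

### 1.5. Related work

Ben-Sasson and Saig [BS17] characterize analytic retentive rules for a fixed question. Lambert et al. [LLW+15] characterize budget-balanced wagering on a fixed question under additional axioms. The view of a binary proper scoring rule as a mixture of threshold bets goes back to Savage [Sav71] and Schervish [Sch89].

For one good, Hagerty and Rogerson [HR87] show that robust trade essentially means posted prices, and Čopič and Ponsatí [ČP16] identify the constrained-efficient mechanisms with random posted prices. With several goods or units, Hagen and Hernando-Veciana [HH21] and Gerstgrasser et al. [GGK+19] give posted-price characterizations of *deterministic* mechanisms. Nath and Sandholm [NS19] treat arbitrary alternatives without a participation constraint. They characterize deterministic neutral mechanisms by way of Roberts' theorem [Rob79], and note that the structure of randomized mechanisms is unknown. Multidimensional trade has also been studied with priors [CGMZ21, BCW+26], whereas the guarantees here are prior-free.

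Several ingredients are borrowed. Comparing mixed partial derivatives to constrain truthful mechanisms is the method of Laffont and Maskin [LM80], and a related argument gives separability in [BS17]. Formula (1.6) measures the half-spaces that meet a set, in the manner of the Crofton formulas used for Hilbert's fourth problem [Pog79]. The ratio mechanism with equal weights is in the spirit of the balanced Groves mechanisms known for special utilities [GL75]. We also use invariant means [Day57] and Loewner's theorem [Löw34].

### 1.6. Discussion of main contributions and future directions

The main contribution is to reduce a design problem with type spaces of unbounded dimension to the choice of one measure on the simplex of weights. Three questions remain.

1. The paddings in Theorem 1.1 come from a nonconstructive argument. For a fixed menu length $k$, other mechanisms can do better. How fast does their advantage vanish as $k$ grows?
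2. Does the complete class change if money may be burned? The representation in Section 3 still applies, but the budget equation of Section 4 becomes an inequality.
3. Theorem 1.4 concerns a single round. Can questions be chosen truthfully so as to optimize retention over a whole interaction?

## 2. Ratio Mechanisms

In this section we prove Lemma 1.1. It rests on a computation, given in Appendix A, which shows that under $\pi_w$ all parties rank projects in the same way.

**Claim 2.1.** *Let $w\in\Theta^\circ$, let $s(x)>0$, and put $R=s(x)/(w\cdot x)$. Then*
$$\pi_w\{z\ge x\}=\frac{\Phi_w(R)}{s(x)},\qquad A_i^{\pi_w}(x)=a^w_i(R),\qquad \sum_ia_i^w(R)=\Phi_w(R).$$
*The density of $\pi_w$ with respect to the uniform distribution on $D$ is $w_1\cdots w_n/(w\cdot z)^n$.*

*Proof of Lemma 1.1.* Balance and voluntary participation hold for every outcome of the coins. If $s(x)\le0$, then $z\ge x$ with probability zero. Thus (1.3) follows from Claim 2.1.

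For truthfulness, fix $w$. Let $X$ consist of the true costs of party $i$ and the reports of the others. Suppose that some report of hers causes project $j$ to be selected. For each $z$, her payoff is at most
$$(z_i-x^j_i)_+\cdot\mathbf 1\{z_l\ge x^j_l\text{ for all }l\ne i\}.$$
Her expected payoff is therefore at most $A_i^{\pi_w}(x^j)$. Since $a^w_i$ is increasing, this is at most $a_i^w(R_w(X))$, which is her truthful payoff. □

## 3. The Weighted-Welfare Representation

Throughout this section we fix a truthful mechanism with uniformly bounded utilities. Every robust mechanism qualifies, since (1.2) gives $0\le U_i\le n$. The argument has three steps.

1. We average over paddings. After this, adding a profitable project helps every party (Lemma 3.1).
2. We take suprema over larger and larger menus. This gives a mechanism on compact sets that depends only on their minimum weighted costs (Lemmas 3.2 and 3.3).
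3. We compare the incentives of the different parties, and find that distinct weight vectors cannot interact (Lemmas 3.4–3.7).

### 3.1. Preliminaries and Notations

We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Let
$$T=\{x\in(0,\infty)^n:s(x)\ge0\}.$$
Every point of $T$ is a project, and $D$ is the set of projects of surplus zero. A single party can erase the surplus of a project:
$$x\in T\implies x+s(x)e_i\in D. \tag{3.1}$$
For a nonempty compact set $K\subset(0,\infty)^n$, define
$$\operatorname{hull}(K)=\operatorname{conv}(K\cup D)\cap T,\qquad m_K(\theta)=\min_{x\in K}\theta\cdot x\quad(\theta\in\Theta).$$
Let $\Theta_\varepsilon=\{\theta\in\Theta:\theta_l\ge\varepsilon/2\text{ for all }l\}$.

Every commutative semigroup has an *invariant mean* [Day57]. This is a positive linear functional on all bounded real functions that sends the constant 1 to 1 and is invariant under translation. Fix such a mean $\mathfrak m$ on the semigroup of finite multisets $E$ of points of $D$.

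### 3.2. Padding and Saturation

Let $U^{\rm sym},b^{\rm sym}$ be obtained by presenting the menu to the mechanism in uniformly random order. For $X=(x^1,\dots,x^k)$, define
$$\bar U_i(X)=\mathfrak m_E\big[U^{\rm sym}_i(X,E)\big],\qquad \bar b_j(X)=\mathfrak m_E\big[b^{\rm sym}_j(X,E)\big]\quad(j\le k).$$

**Lemma 3.1** (Padding)**.** *The pair $\bar U,\bar b$ is symmetric under reordering, satisfies (1.1), and has $\sum_j|\bar b_j|\le1$. It satisfies (1.2) if the original mechanism does. Moreover,*
$$\bar U(X,d)=\bar U(X)\ \text{ for } d\in D,\qquad \bar U_i(X,x)\ge\bar U_i(X)\ \text{ for } x\in T \text{ and all } i.$$

*Proof.* The first assertions are preserved by averaging, and the padding contributes nothing to the right side of (1.2). Invariance of $\mathfrak m$ gives $\bar U(X,d)=\bar U(X)$.

Invariance also shows that $\bar b_{k+1}(X,d)$ equals the stake on the first of $N$ copies of $d$ appended to $X$. By symmetry, this stake has absolute value at most $1/N$. Since $N$ is arbitrary, $\bar b_{k+1}(X,d)=0$.

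Finally, take $d=x+s(x)e_i$ as in (3.1). Then (1.1) gives $\bar U_i(X,x)\ge\bar U_i(X,d)=\bar U_i(X)$. □

**Definition 3.1** (Saturated Utility)**.** *For a nonempty compact $K\subset(0,\infty)^n$, let*
$$V_i(K)=\sup\big\{\bar U_i(X)-\bar U_i(\emptyset):\ X\text{ is a menu of points of }\operatorname{hull}(K)\big\}.$$

The goal of this section is the following statement.

**Proposition 3.1** (Representation)**.** *There is a positive Radon measure $\mu$ on $\Theta\times(0,\infty)$, concentrated on $\{y\le\min_l\theta_l\}$, such that for all $i$ and $K$,*
$$V_i(K)=\int_{\{y>m_K(\theta)\}}\frac{d\mu(\theta,y)}{\theta_i}. \tag{3.2}$$

By Lemma 3.1, concatenating menus from $\operatorname{hull}(K)$ hurts nobody. The $n$ suprema can therefore be approached simultaneously, and this lets truthfulness and balance pass to $V$.

**Lemma 3.2** (Incentives for Sets)**.** *For every $K$ there is a positive measure $\beta$ on $K$, of mass at most 1, with the following properties.*

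1. *If $\varphi:K\to\mathbb R$ is continuous, $i$ is any party, and $K'=\{x-\varphi(x)e_i:x\in K\}$ lies in $(0,\infty)^n$, then $V_i(K')\ge V_i(K)+\int\varphi\,d\beta$.*
2. *If the mechanism is balanced, then $\sum_iV_i(K)=\int s\,d\beta$.*

*Proof.* Given $\delta>0$, choose a menu $X$ in $\operatorname{hull}(K)$ that is within $\delta$ of all $n$ suprema. Put $b=\bar b(X)$ and $N=\{j:b_j<0\}$. Since $D$ is convex, we can write
$$x^j=\int x\,d\alpha_j(x)+(1-\alpha_j(K))\,d^j,$$
where $d^j\in D$ and $\alpha_j$ is a finitely supported positive measure on $K$ of mass at most 1. Note that $s(x^j)=\int s\,d\alpha_j$. Define
$$\beta_\delta=\sum_{j\notin N}b_j\alpha_j,\qquad \Delta=\sum_{j\in N}|b_j|\,s(x^j)\ge0 .$$

Given $i$ and $\varphi$, let $\varphi_j=\int\varphi\,d\alpha_j$ and set
$$x'^j=\begin{cases}x^j-\varphi_je_i&\text{if } j\notin N\text{ and }\varphi_j\ge-s(x^j),\\ x^j+s(x^j)e_i&\text{otherwise.}\end{cases}$$
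In the first case, $x'^j$ lies in $\operatorname{conv}(K'\cup D)$ and has nonnegative surplus. In the second case it lies in $D$. So $X'$ is a menu in $\operatorname{hull}(K')$, and (1.1) yields
$$V_i(K')\ge V_i(K)-\delta+\int\varphi\,d\beta_\delta+\Delta .$$

Taking $\varphi=0$ shows that $\Delta\le\delta$. In the balanced case, (1.2) gives $\sum_i\bar U_i(\emptyset)=0$ and $\sum_i\bar U_i(X)=\int s\,d\beta_\delta-\Delta$. Any weak limit point $\beta$ of $\beta_\delta$ as $\delta\to0$ therefore has both properties. □

**Lemma 3.3** (Comparison)**.** *Let $\varepsilon>0$, $\delta\ge0$ and $K'\subset[\varepsilon,\infty)^n$. If $m_{K'}\ge m_K-\delta$ on $\Theta_\varepsilon$, then $V_i(K')\le V_i(K)+2\delta/\varepsilon$.*

*Proof.* Let $K''=K'+(2\delta/\varepsilon)e_i$. Lemma 3.2 gives $V_i(K')\le V_i(K'')+2\delta/\varepsilon$. It suffices to show that $\operatorname{hull}(K'')\subseteq\operatorname{hull}(K)$.

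For each $l$, choose $d^l\in D$ whose coordinates other than the $l$th are at most $\varepsilon/2$. Let $K^+=K\cup\{d^1,\dots,d^n\}$. On $\Theta_\varepsilon$ we have $m_{K''}\ge m_K$. If instead $\theta_l<\varepsilon/2$ for some $l$, then $m_{K''}(\theta)\ge\varepsilon\ge\theta\cdot d^l$. Hence $m_{K''}\ge m_{K^+}$ on all of $\Theta$.

By the separating hyperplane theorem, $K''\subset\operatorname{conv}(K^+)+[0,\infty)^n$. So every $x''\in\operatorname{hull}(K'')$ satisfies $x''\ge x$ for some $x\in\operatorname{conv}(K\cup D)$. Since $s(x)\ge s(x'')\ge0$, the point $x''$ is a convex combination of $x$ and the points $x+s(x)e_l\in D$. Thus $x''\in\operatorname{hull}(K)$. □

### 3.3. Separability Across Weights

Call $g\in C^2(\Theta)$ *admissible* if it is positive and its Hessian along $\Theta$ is negative definite everywhere on $\Theta$. The admissible functions form an open convex cone in $C^2(\Theta)$. For such $g$, define $x_g(\theta)\in\mathbb R^n$ by
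$$x_g(\theta)_l=g(\theta)+dg_\theta(e_l-\theta).$$
This vector represents the tangent plane of $g$ at $\theta$. Strong concavity gives a constant $c>0$ with
$$\theta'\cdot x_g(\theta)=g(\theta)+dg_\theta(\theta'-\theta)\ge g(\theta')+c\,|\theta'-\theta|^2. \tag{3.3}$$
It follows that $x_g$ is a homeomorphism from $\Theta$ onto a compact set $K_g\subset[\min g,\infty)^n$, and that $m_{K_g}=g$.

Write $V_i(g)=V_i(K_g)$, and let $\beta_g$ be the measure of Lemma 3.2, carried back to $\Theta$. By Lemma 3.3, $V_i(g)$ is locally Lipschitz in the supremum norm. We use the notation
$$\partial_\psi F(g)=\frac{d}{dt}F(g-t\psi)\Big|_{t=0},\qquad \sigma_g(\theta)=s(x_g(\theta))=1-ng(\theta)-dg_\theta(\mathbf 1-n\theta).$$
In particular, $\partial_1$ denotes the derivative along the constant function $\psi=1$.

**Lemma 3.4** (First Variation)**.** *Let $g$ be admissible and let $\varphi$ be a polynomial on $\Theta$. If $\partial_{\theta_i\varphi}V_i(g)$ exists, it equals $\int\varphi\,d\beta_g$. If the mechanism is balanced, then $\sum_iV_i(g)=\int\sigma_g\,d\beta_g$.*

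*Proof.* The second assertion is Lemma 3.2(2). For the first, let $K_t=\{x_g(\theta)-t\varphi(\theta)e_i:\theta\in\Theta\}$ for small $|t|$. By (3.3) and the Lipschitz continuity of $\varphi$,
$$m_{K_t}\ge g-t\theta_i\varphi-O(t^2)$$
uniformly on $\Theta$. Lemmas 3.3 and 3.2 now give
$$V_i(g-t\theta_i\varphi)\ge V_i(K_t)-O(t^2)\ge V_i(g)+t\int\varphi\,d\beta_g-O(t^2).$$
This holds for both signs of $t$, which proves the claim. □

#### 3.3.1. Smoothing

We need second derivatives, so we smooth $V$. Let $\mathcal A$ be the set of admissible polynomials, and fix $g_*\in\mathcal A$, say $g_*=2-|\theta|^2$. Let $P_1,P_2,\dots$ be a basis of the polynomial functions on $\Theta$, and put
$$\Xi=g_*+\sum_m\xi_mP_m .$$
Here the $\xi_m$ are independent and have $C^\infty$ densities. Their supports are chosen so small that the series always converges in $C^2$, and $\Xi$ stays in a fixed $C^2$-ball of admissible functions. For $\eta>0$ and $g\in\mathcal A$, define
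$$V^\eta_i(g)=\mathbb E\,V_i(g+\eta\Xi).$$

Conditioning on all but finitely many $\xi_m$ exhibits $V^\eta_i$ as an average of convolutions of bounded functions with a fixed smooth kernel. Hence $V_i^\eta$ is $C^\infty$ on every finite-dimensional slice of $\mathcal A$. Also, $V_i^\eta(g)\to V_i(g)$ as $\eta\to0$. We keep $\eta$ fixed until Section 3.3.3.

**Lemma 3.5.** *For each $g\in\mathcal A$ there is a positive measure $B_g$ on $\Theta$, of mass at most 1, such that for every $i$ and every polynomial $\varphi$,*
$$\partial_{\theta_i\varphi}V^\eta_i(g)=\int\varphi\,dB_g=\mathbb E\int\varphi\,d\beta_{g+\eta\Xi}. \tag{3.4}$$
*The measure $B_g$ is supported on $\Theta_\varepsilon$ for every $0<\varepsilon<\min g$, and $B_{g+\tau}=0$ for $\tau>1$. Furthermore,*
$$V^\eta_i(g)=\int_0^\infty\!\!\int\frac{dB_{g+\tau}(\theta)}{\theta_i}\,d\tau. \tag{3.5}$$

*Proof.* A Lipschitz function on an open subset of a finite-dimensional space is differentiable almost everywhere. So $\partial_{\theta_i\varphi}V_i(g+\eta\Xi)$ exists almost surely. By Lemma 3.4 it equals $\int\varphi\,d\beta_{g+\eta\Xi}$, which is therefore measurable. Dominated convergence equates the outer terms of (3.4).

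Their common value does not depend on $i$. It is a positive linear functional of $\varphi$, bounded by $\max|\varphi|$, and so it defines the measure $B_g$.

Lemma 3.3 gives
$$|\partial_\psi V^\eta_i(g)|\le(2/\varepsilon)\sup_{\Theta_\varepsilon}|\psi|$$
for every polynomial $\psi$. This proves the claim about the support. Choosing polynomials $\varphi$ that converge uniformly to $1/\theta_i$ on $\Theta_\varepsilon$, it also gives
$$\partial_1V^\eta_i(g)=\int\theta_i^{-1}\,dB_g .$$
If $K\subset[1,\infty)^n$, then $\operatorname{hull}(K)=D$ and $V_i(K)=0$. Thus $V^\eta_i(g+\tau)$ and $B_{g+\tau}$ vanish for $\tau>1$. Integrating the last display along $g+\tau$ gives (3.5). □

#### 3.3.2. Distinct Weights Do Not Interact

The next identity is the main step. It holds because one measure $B_g$ describes the incentives of all the parties.

**Lemma 3.6** (Separability)**.** *For all polynomials $\varphi,\psi$ and all $g\in\mathcal A$,*
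$$\partial_\psi\int\varphi\,dB_g=\partial_1\int\varphi\psi\,dB_g. \tag{3.6}$$

*Proof.* Denote the left side by $H(\varphi,\psi)$. It is bilinear. By (3.4) and the symmetry of second derivatives,
$$H(\varphi,\theta_i\psi)=\partial_{\theta_i\psi}\,\partial_{\theta_i\varphi}V^\eta_i(g)=H(\psi,\theta_i\varphi).$$
Summing over $i$ and using $\sum_i\theta_i=1$ shows that $H$ is symmetric. The display then reads $H(\varphi,\theta_i\psi)=H(\theta_i\varphi,\psi)$. Moving one variable at a time gives $H(\varphi,\psi)=H(\varphi\psi,1)$ for monomials $\psi$, and hence for all $\psi$. □

Equation (3.6) is a transport equation. It implies that the mass which $B_g$ places near $\theta$ depends only on the values of $g$ there, in the following sense.

**Lemma 3.7** (Gluing)**.** *There is a positive Radon measure $\mu_\eta$ on $\Theta\times(0,\infty)$ such that, for every $g\in\mathcal A$ and every bounded Borel function $\chi$,*
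$$\int_{\{y>g(\theta)\}}\chi\,d\mu_\eta=\int_0^\infty\!\!\int\chi\big(\theta,g(\theta)+\tau\big)\,dB_{g+\tau}(\theta)\,d\tau. \tag{3.7}$$

*Proof.* By (3.4), $B_g$ is weakly continuous on finite-dimensional slices. So the right side of (3.7) defines a finite measure on the relatively open set $\{y>g(\theta)\}$. These sets cover $\Theta\times(0,\infty)$. It suffices to show that the measures defined by $g,g'\in\mathcal A$ agree on the overlap.

Put $\psi=g'-g$ and $g_t=g+t\psi$, which lies in $\mathcal A$ for $t\in[0,1]$. By (3.6),
$$\frac{\partial}{\partial t}\int\varphi\,dB_{g_t+\tau}=\frac{\partial}{\partial\tau}\int\varphi\psi\,dB_{g_t+\tau}.$$
Integration by parts gives
$$\int_0^1\!\!\int_0^\infty\!\!\int\Big(\frac{\partial\zeta}{\partial t}-\psi\,\frac{\partial\zeta}{\partial\tau}\Big)\,dB_{g_t+\tau}\,d\tau\,dt=0 \tag{3.8}$$
whenever $\zeta(t,\tau,\theta)$ is a polynomial in $\theta$ times a smooth function compactly supported in $(0,1)\times(0,\infty)$. Approximation in $\theta$ by Bernstein polynomials extends (3.8) to all smooth $\zeta$ with compact support in $(0,1)\times(0,\infty)\times\Theta$.

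Let $\chi$ be smooth and compactly supported in $\{y>\max(g,g')\}$. Let $J(t)$ be the right side of (3.7) for $g_t$. For $a\in C_c^\infty(0,1)$, the function
$$\zeta=a(t)\,\chi\big(\theta,\ g(\theta)+t\psi(\theta)+\tau\big)$$
is allowed in (3.8), because $g_t\le\max(g,g')$. The terms that differentiate $\chi$ cancel, leaving $\int a'(t)J(t)\,dt=0$. Since $J$ is continuous on $[0,1]$, we obtain $J(0)=J(1)$. □

#### 3.3.3. Concluding the Proof

*Proof of Proposition 3.1.* Given $y_0>0$, apply (3.7) with some $g<y_0$. By Lemma 3.5, the part of $\mu_\eta$ in $\{y\ge y_0\}$ has mass at most 1. It is supported in a compact subset of $\Theta^\circ\times(0,\infty)$ that does not depend on $\eta$. Hence, along some sequence $\eta\to0$, the measures $\mu_\eta$ converge vaguely to a measure $\mu$.

Equation (3.7) also gives $\mu_\eta\{g<y<g+\delta\}\le\delta$ for $g\in\mathcal A$. These strips are open, so $\mu$ obeys the same bound.

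Every $m_K$ is a uniform limit of members of $\mathcal A$. To see this, mollify the concave function $m_K$ on the affine span of $\Theta$, add a small multiple of $g_*$, and approximate in $C^2$ by a polynomial. The graph of $m_K$ therefore lies in arbitrarily thin strips of the above form, and is $\mu$-null. This applies in particular to the graph of each $g=m_{K_g}$ in $\mathcal A$.

By (3.5) and (3.7),
$$V^\eta_i(g)=\int_{\{y>g\}}\theta_i^{-1}\,d\mu_\eta .$$
Letting $\eta\to0$ proves (3.2) for $K=K_g$ with $g\in\mathcal A$. Uniform approximation of $m_K$, together with Lemma 3.3, proves it for every $K$.

Finally, $V_i(\{d\})=0$ for $d\in D$, so $\mu\{y>\theta\cdot d\}=0$. Letting $d$ range over a countable dense subset of $D$ shows that $\mu\{y>\min_l\theta_l\}=0$. □

## 4. Completeness of Ratio Mechanisms

We now add budget balance. It imposes a first-order differential equation on $\mu$, whose solutions correspond to ratio mechanisms. For compact $K$, define $R_w(K)$ and $U_i^\nu(K)$ by the same formulas as for menus.

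**Proposition 4.1.** *If the mechanism is robust, there is a positive measure $\nu$ on $\Theta^\circ$, of mass at most 1, such that $V_i(K)=U^\nu_i(K)$ for all $i$ and $K$.*

### 4.1. The Budget Equation

For a smooth function $\chi(\theta,y)$, define
$$\mathcal L\chi=d_\theta\chi\,(\mathbf 1-n\theta)+(1-ny)\frac{\partial\chi}{\partial y},\qquad \kappa(\theta)=\sum_i\frac1{\theta_i}.$$
Thus $\mathcal L$ differentiates along the vector field $(\mathbf 1-n\theta,\,1-ny)$.

**Lemma 4.1.** *For every smooth $\chi$ with compact support in $\Theta\times(0,\infty)$,*
$$\int\mathcal L\chi\,d\mu=\int\kappa\chi\,d\mu. \tag{4.1}$$

*Proof.* We have $|\sigma_{g+\eta\Xi}-\sigma_g|\le C\eta$ for a constant $C$ independent of $g$. For $g\in\mathcal A$ the function $\sigma_g$ is a polynomial, so Lemma 3.4 and (3.4) give
$$\Big|\sum_iV^\eta_i(g)-\int\sigma_g\,dB_g\Big|\le C\eta. \tag{4.2}$$

Take $\rho\in C_c^\infty(0,\infty)$, extended by zero to $\mathbb R$. Let $G(\tau)=\int_{-\infty}^\tau\rho$ and $\chi(\theta,y)=G(y-g(\theta))$. Apply (4.2) to $g+\tau$, multiply by $\rho(\tau)$, and integrate over $\tau$. The first term becomes $\int\kappa\chi\,d\mu_\eta$. For the second, note that at $y=g(\theta)+\tau$,
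$$\rho(\tau)\,\sigma_{g+\tau}(\theta)=\rho(y-g(\theta))\big(1-ny-dg_\theta(\mathbf 1-n\theta)\big)=\mathcal L\chi(\theta,y).$$
By (3.7), the second term becomes $\int\mathcal L\chi\,d\mu_\eta$.

Both integrands vanish for $y<\min g$, and on the remaining region the measures have a common compact support on which $\kappa$ is continuous. Letting $\eta\to0$ therefore proves (4.1) for $\chi=G(y-g(\theta))$.

Differentiate this identity with respect to $g$ along a polynomial $\psi$. This proves (4.1) for $\chi=\psi(\theta)\rho(y-g(\theta))$. Taking $g=\delta g_*$ and letting $\delta\to0$ proves it for $\chi=\psi(\theta)\rho(y)$. Sums of such products approximate any smooth compactly supported $\chi$ in $C^1$, with supports in a fixed compact set. □

### 4.2. Solving the Equation

*Proof of Proposition 4.1.* Change variables to
$$u=\theta/y-\mathbf 1,\qquad\text{so that}\qquad \theta_i=y(1+u_i),\quad \frac1y=n+\sum_lu_l .$$
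By Proposition 3.1, $\mu$ is concentrated on $u\in[0,\infty)^n$. Direct differentiation gives
$$\mathcal Lu_i=\frac{1-n\theta_i}{y}-\frac{\theta_i(1-ny)}{y^2}=-\frac{u_i}{y},\qquad \kappa=\frac1y\sum_i\frac1{1+u_i}.$$

Let $\Pi(u)=\prod_l(1+u_l)$, and let $\lambda$ be the image in $u$-space of the measure $(\Pi/y)\,\mu$. It is a Radon measure, since bounded sets of $u$ have $y$ bounded away from zero.

For $F\in C_c^\infty(\mathbb R^n)$, substitute $\chi=\Pi(u)F(u)$ into (4.1). This function vanishes for small $y$. It may be cut off in the region $y>1$, which is away from the support of $\mu$. Since $u\cdot\nabla\Pi=\Pi\sum_iu_i/(1+u_i)$, we obtain
$$\int\big(u\cdot\nabla F+nF\big)\,d\lambda=0.$$
Applying this to the dilates of $F$ shows that $a^n\int F(au)\,d\lambda(u)$ does not depend on $a>0$. So $\lambda$ is homogeneous of degree $n$. It has no atom at the origin, and in polar coordinates $u=rw$, with $w\in\Theta$, it takes the form
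$$d\lambda=r^{n-1}\,dr\,d\nu_0(w)$$
for a finite positive measure $\nu_0$ on $\Theta$.

The inequality $y>\theta\cdot x$ is equivalent to $u\cdot x<s(x)$, that is, to $r<s(x)/(w\cdot x)$. Hence (3.2) becomes
$$V_i(K)=\int_\Theta\int_0^{R_w(K)}\frac{r^{n-1}\,dr}{(1+rw_i)\prod_l(1+rw_l)}\,d\nu_0(w). \tag{4.3}$$
Summing over $i$ and integrating in $r$ gives
$$\sum_iV_i(K)=\int_\Theta\prod_l\frac{R_w(K)}{1+R_w(K)\,w_l}\,d\nu_0(w).$$

The left side is at most 1, by Lemma 3.2(2). Take $K=\{\delta\mathbf 1\}$ and let $\delta\to0$, so that $R_w(K)=1/\delta-n\to\infty$. Monotone convergence gives
$$\int_\Theta\frac{d\nu_0(w)}{w_1\cdots w_n}\le1 .$$
So $\nu_0$ vanishes on the boundary of $\Theta$, and $\nu=\nu_0/(w_1\cdots w_n)$ has mass at most 1. With this $\nu$, equation (4.3) says that $V_i(K)=U_i^\nu(K)$. □

### 4.3. Concluding the Proofs

*Proof of Theorem 1.1.* For a robust mechanism, the numbers $\bar U_i(\emptyset)$ are nonnegative and sum to zero, so they all vanish. The case of empty $Z$ is trivial. Otherwise, Proposition 4.1 gives
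$$\bar U_i(Z)\le V_i(Z)=U^\nu_i(Z).$$
Add mass to $\nu$, if necessary, to make it a probability measure. This can only increase the right side.

The vector $\bar U(Z)$ is a mean of the bounded family of vectors $U(Y)$, as $Y$ ranges over paddings of $Z$. By the separating hyperplane theorem, it lies in their closed convex hull. A finite convex combination within $\varepsilon$ of it gives (1.4). □

*Proof of Theorem 1.3.* For a consistent mechanism, $\bar U=U$. Let $X$ be a nonempty menu in $T$, and let $Y$ be a menu in $\operatorname{hull}(X)$. The projects of $Y$ are convex combinations of the projects of $X$ and of finitely many points $E$ of $D$. Lemma 3.1 and consistency give
$$U_i(Y)\le U_i(X,Y)=U_i(X,E,Y)=U_i(X,E)=U_i(X).$$
Therefore $V_i(X)=U_i(X)-U_i(\emptyset)$. For such menus, Proposition 3.1 gives part 1, and Proposition 4.1 gives the forward direction of part 2.

A project of negative surplus changes neither $U$ nor $R_w$. It does not change the integral in (1.6) either, because it satisfies $\theta\cdot x\ge\min_l\theta_l\ge y$ almost everywhere. Both formulas therefore hold on all menus.

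Conversely, the operations in Definition 1.4 leave every $R_w$ unchanged, so $c\,U^\nu$ is consistent. □

## 5. Optimal Guarantees and Selective Scoring

**Preliminaries** Write $\pi_\nu=\int\pi_w\,d\nu(w)$. By Claim 2.1, its density is (1.5). Applying Theorem 1.1 to one-project menus and summing over the parties shows that every robust mechanism has a $\nu$ with
$$\inf_{Y\text{ a padding of }x}\ \sum_iU_i(Y)\ \le\ \int\Phi_w(R_w(x))\,d\nu(w)=s(x)\,\pi_\nu\{z\ge x\} \tag{5.1}$$
for all $x$ with $s(x)>0$.

### 5.1. Selectable Shares

*Proof of Theorem 1.2.* By Lemma 1.1 and Claim 2.1,
$$U_i^\nu(X)=\int\max_jA^{\pi_w}_i(x^j)\,d\nu(w)\ge\max_jA_i^{\pi_\nu}(x^j).$$
So $\pi_\nu$ is selectable.

Conversely, if $\pi$ is selectable, then (5.1) gives $\pi\{z\ge x\}\le\pi_\nu\{z\ge x\}$ whenever $s(x)>0$. Let $\varphi\ge0$ be continuous with compact support in $D$. Put $x=d-\delta\mathbf 1$ for small $\delta$, multiply the inequality by $\varphi(d)$, and integrate over $d\in D$.

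For fixed $z$, the condition $z\ge x$ confines $d$ to a simplex around $z$ of diameter $O(\delta)$, whose volume depends only on $\delta$. Dividing by this volume and letting $\delta\to0$ gives $\int\varphi\,d\pi\le\int\varphi\,d\pi_\nu$. Both measures are probability measures, so $\pi=\pi_\nu$.

Under the hypothesis of the last assertion, the same argument gives $\pi_\nu=\pi_{\nu'}$. The two functions (1.5) are continuous and homogeneous, so they agree on all of $(0,\infty)^n$. Their derivatives at $z=\mathbf 1$ determine all moments of the measures $w_1\cdots w_n\,d\nu$ and $w_1\cdots w_n\,d\nu'$. Hence $\nu=\nu'$. □

*Proof of Corollary 1.1.* For part 1, take equal weights. Then $R_w(x)\,w_l=s(x)/(1-s(x))$ for profitable $x$, so the ratio mechanism selects the best project and has total utility $s^n$.

For the upper bound, take $x=\frac{1-s}{n}\mathbf 1$. Here $R_w(x)=ns/(1-s)$ for every $w$. For fixed $R$, the function $w\mapsto\log\Phi_w(R)$ is concave and symmetric, so it is maximized at equal weights. The right side of (5.1) is thus at most $s^n$, and padding does not change the best surplus. The minimax loss is $\max_s(s-s^n)=(n-1)\,n^{-n/(n-1)}$.

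For part 2, Claim 2.1 shows that the price $z_2$ under $\pi_w$ has distribution function and density
$$F_w(t)=\frac{w_2t}{w_1(1-t)+w_2t},\qquad F_w'(t)=\frac{w_1w_2}{\big(w_1(1-t)+w_2t\big)^2}. \tag{5.2}$$
By Lemma 1.1 and (5.1), the optimal fraction is $\sup_w\big(F_w(p)-F_w(q)\big)$. Put $P=p/(1-p)$, $Q=q/(1-q)$ and $c=w_2/w_1$. Then
$$F_w(p)-F_w(q)=\frac{P-Q}{c^{-1}+P+Q+cPQ}\le\frac{\sqrt P-\sqrt Q}{\sqrt P+\sqrt Q},$$
with equality at $c=(PQ)^{-1/2}$. □

### 5.2. Operator Monotone Slopes

We use Loewner's theorem in the following form. It is the usual representation on $(-1,1)$, rescaled and differentiated.

**Theorem 5.1** ([Löw34]; see [Bha97, Chapter V])**.** *A function $f:(0,1)\to\mathbb R$ is operator monotone if and only if it is continuously differentiable and*
$$f'(t)=\int_{[0,1]}\frac{dm(a)}{\big((1-a)(1-t)+at\big)^2} \tag{5.3}$$
*for a finite positive measure $m$.*

The kernel in (5.3) has integral $1/(a(1-a))$ over $t\in(0,1)$. Let $F_\nu=\int F_w\,d\nu(w)$. Comparing with (5.2), a function with total increase $\Lambda\in(0,\infty)$ is operator monotone exactly when it equals $\Lambda F_\nu$ plus a constant, for a probability measure $\nu$ on $\Theta^\circ$.

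*Proof of Theorem 1.4.* By properness, the expected truthful score $t\,h(t,1)+(1-t)\,h(t,0)$ is convex with subgradient $f(t)$. Hence, for $p>q$, the advantages of the guru and the follower under the symmetric rule are
$$\int_q^p\big(f(t)-f(q)\big)\,dt\qquad\text{and}\qquad\int_q^p\big(f(p)-f(t)\big)\,dt. \tag{5.4}$$
Their sum is $(p-q)(f(p)-f(q))$.

*(2) implies (1).* Write $f=\Lambda F_\nu+\text{const}$, and run $M_\nu$ on the projects $x^j=(1-p_j,q_j)$. Observe the value $\omega_j$ of the selected attribute. Output $\Lambda(\omega_j-z_2)-1$ if $q_j\le z_2\le p_j$, and output $-1$ otherwise.

The swing is at most $\Lambda$. If $p=q$, the score is $-1$ almost surely, and the two inequalities in (1.7) express the truthfulness of $M_\nu$. The advantages are $\Lambda U_1^\nu$ and $\Lambda U_2^\nu$. They are at least $\Lambda A^{\pi_\nu}_1(x^j)$ and $\Lambda A^{\pi_\nu}_2(x^j)$, which equal the two quantities in (5.4) when $p_j>q_j$.

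*(1) implies (2).* The rule observes one attribute and has swing at most $\Lambda$. Therefore
$$\mathcal S(p,q,r)+1=\Lambda\big(b(p,q)\cdot r-c(p,q)\big),\qquad\text{with }\sum_j|b_j|\le1.$$
On the menu $x^j=(1-p_j,q_j)$, use the stakes $b$ and the payments $t_1=\sum_jb_j-c$ and $t_2=c$. This mechanism is balanced, and its utilities are the two advantages divided by $\Lambda$. It is truthful by (1.7). It is voluntary because
$$\mathcal S(p,q,p)\ge\mathcal S(p,p,p)=-1=\mathcal S(q,q,q)\ge\mathcal S(p,q,q).$$

Now (5.1) and (5.4) give a $\nu$ such that
$$f(p)-f(q)\le\Lambda\big(F_\nu(p)-F_\nu(q)\big)\qquad\text{for all }0<q<p<1.$$
So $\Lambda F_\nu-f$ is nondecreasing. Its total increase is $\Lambda-\Lambda=0$, so it is constant, and $f$ is operator monotone. □

**Remark 5.1** (Examples)**.** *Brier's rule has an affine slope, which is operator monotone and corresponds to equal weights. The spherical rule has $f'(t)=(t^2+(1-t)^2)^{-3/2}$. This is not convex, whereas every function of the form (5.3) is convex.*

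## Appendix

### A. The Share Distributions

*Proof of Claim 2.1.* Write $s=s(x)$. The projective map $z\mapsto\big(w_lz_l/(w\cdot z)\big)_l$ sends $\pi_w$ to the law of $\big(E_l/\sum_mE_m\big)_l$, which is uniform on $D$.

The set $\{z\in D:z\ge x\}$ is the simplex with vertices $x+se_l$. Its image is the simplex spanned by the images of these vertices. The relative volume of that simplex is the absolute determinant of its vertex matrix. Since
$$\det(sI+x\mathbf 1^{\mathsf T})=s^{n-1}\Big(s+\sum_lx_l\Big)=s^{n-1},$$
we get
$$\pi_w\{z\ge x\}=\frac{s^{n-1}\prod_lw_l}{\prod_l(w\cdot x+sw_l)}=\frac{\Phi_w(R)}{s}.$$
The uniform measure of the same set is $s^{n-1}$. Dividing, and shrinking the simplex to a point, gives the stated density.

Next,
$$A^{\pi_w}_i(x)=\int_0^s\pi_w\{z\ge x+\tau e_i\}\,d\tau.$$
Substitute $r=(s-\tau)/(w\cdot x+\tau w_i)$, which decreases from $R$ to 0. The integrand and the derivative of $r$ are
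$$\frac{\Phi_w(r)}{r\,(w\cdot x+\tau w_i)}\qquad\text{and}\qquad\frac{dr}{d\tau}=-\frac{1+rw_i}{w\cdot x+\tau w_i}.$$
Hence $A^{\pi_w}_i(x)=a^w_i(R)$. Finally, $\sum_iA^{\pi_w}_i(x)=s\,\pi_w\{z\ge x\}=\Phi_w(R)$. □

## References

[BCW+26] Dirk Bergemann, Yang Cai, Kangning Wang, Jinzhao Wu, and Renzhe Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

[Bha97] Rajendra Bhatia. *Matrix Analysis*. Springer, 1997.

[BS17] Eli Ben-Sasson and Eden Saig. Collaborative Discovery: A study of Guru–Follower dynamics. *Electronic Colloquium on Computational Complexity*, Report 160, Revision 1, 2017.

[CGMZ21] Yang Cai, Kira Goldner, Steven Ma, and Mingfei Zhao. On multi-dimensional gains from trade maximization. In *SODA*, 2021. arXiv:2007.13934.

[ČP16] Jernej Čopič and Clara Ponsatí. Optimal robust bilateral trade: Risk neutrality. *Journal of Economic Theory*, 163, 2016.

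[Day57] Mahlon M. Day. Amenable semigroups. *Illinois Journal of Mathematics*, 1:509–544, 1957.

[GGK+19] Matthias Gerstgrasser, Paul W. Goldberg, Bart de Keijzer, Philip Lazos, and Alexander Skopalik. Multi-unit bilateral trade. In *AAAI*, 2019. arXiv:1811.05130.

[GL75] Theodore Groves and Martin Loeb. Incentives and public inputs. *Journal of Public Economics*, 4:211–226, 1975.

[HH21] Martin Hagen and Ángel Hernando-Veciana. Multidimensional bargaining and posted prices. *Journal of Economic Theory*, 196, 2021.

[HR87] Kathleen M. Hagerty and William P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42(1):94–107, 1987.

[LLW+15] Nicolas S. Lambert, John Langford, Jennifer Wortman Vaughan, Yiling Chen, Daniel M. Reeves, Yoav Shoham, and David M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 156:389–416, 2015.

[LM80] Jean-Jacques Laffont and Eric Maskin. A differential approach to dominant strategy mechanisms. *Econometrica*, 48(6):1507–1520, 1980.

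[Löw34] Karl Löwner. Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, 38:177–216, 1934.

[NS19] Swaprava Nath and Tuomas Sandholm. Efficiency and budget balance in general quasi-linear domains. *Games and Economic Behavior*, 113, 2019. arXiv:1610.01443.

[Pog79] Aleksei V. Pogorelov. *Hilbert's Fourth Problem*. Winston and Sons, 1979.

[Rob79] Kevin Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[Sav71] Leonard J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

[Sch89] Mark J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4):1856–1879, 1989.
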